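# Local PageRank and clustering at the optimal degree-free cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Local graph methods have costs independent of graph size, but they pay for every edge incident to their output. We determine the cost when the output is measured in *nodes*. On any simple graph, the $k$ significant entries of a personalized PageRank vector with teleportation $\alpha$ can be computed to $\ell_1$ error $\delta$ with $O(k/\delta^2+k/(\delta\sqrt\alpha))$ graph queries, whatever the degrees. This is optimal for small $\delta\ge\sqrt\alpha$ and large $k$. For best $k$-term approximation there is a sharp transition: an approximation factor above 2 costs $\Theta(k/\sqrt\alpha)$, and a factor below 2 costs $\Theta(k/\alpha)$. We also show that local clustering of a $k$-node set of conductance $\phi$ costs $\tilde\Theta(k/\sqrt\phi)$ for $k\ge1/\sqrt\phi$, although the set may contain $k^2/2$ edges. The running times are almost linear in these query bounds.

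## 1 Introduction

A local graph method should cost about as much as its answer. The approximate personalized PageRank method (APPR) of Andersen et al. (2006) meets this standard only if the answer is measured by its volume, the sum of its degrees. When the answer contains high-degree nodes, its volume is far larger than its description.

Huang et al. (2025) identified this as the main obstacle to using APPR for node labeling and clustering. They proposed subsampling the neighbors of high-degree "influencer" nodes. Their convergence bounds are stated in terms of noise parameters and do not give a degree-free count of graph accesses. This leaves the question behind their proposal: *if the answer has $k$ nodes, how much of the graph must be read?*

Two bounds are standard. Push reads the volume of the answer. Random walks ignore degrees, but need about $k$ walks of length $1/\alpha$. For a dense community with $k=1/\alpha$, both bounds are of order $k^2$. We show that the worst-case cost in this setting is of order $k^{3/2}$.

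**Contributions.** All results concern simple, unweighted, undirected graphs, with no assumption on degrees or expansion.

- **Degree-free APPR.** If $k$ nodes exceed the APPR threshold, we meet the APPR accuracy guarantee, up to a total violation $\delta$, with $\tilde O(k/\delta^2+k/(\delta\sqrt\alpha))$ queries (Theorem 4.2 and its corollary).
- **Sparse approximation.** With $O_\eta(k/\delta^2+k/(\delta\sqrt\alpha))$ queries we find a $k$-sparse vector whose $\ell_1$ error is at most $2+\eta$ times the best possible, plus $\delta$ (Theorem 4.3).
- **Clustering in time sublinear in the cluster's volume.** From a typical seed in a $k$-node set of conductance $\phi$, we find a set of conductance $O(\sqrt\phi\log k)$ lying mostly inside it, with $O(k\log k/\sqrt\phi)$ queries (Theorem 5.1).
- **Lower bounds.** The term $k/(\delta\sqrt\alpha)$ and the factor 2 are optimal. The clustering bound is optimal up to $O(\log^2k)$ (Theorems 4.4 and 5.2).

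### 1.1 Related works

#### 1.1.1 Applications

**Node labeling.** Zhou et al. (2023) use local push to compute kernel columns for online node labeling. Huang et al. (2025) add subsampling and also use the columns as embeddings.

**Local clustering.** The algorithms of Spielman & Teng (2004), Andersen et al. (2006) and Andersen & Peres (2009) have bounds at least linear in the cluster's volume. We obtain conductance and overlap guarantees of the form given by Andersen et al., at a lower cost whenever the cluster's average degree exceeds $\tilde O(1/\sqrt\phi)$. Our level-set lemma adapts the flux argument of Andersen & Chung (2007). Extracting a cluster from a candidate set by a minimum cut follows Lang & Rao (2004).

#### 1.1.2 Primary tool

**Local methods for linear systems.** APPR at tolerance $\epsilon$ needs $O(1/\epsilon)$ queries. Its running time was recently reduced to $\tilde O(1/(\epsilon\sqrt\alpha))$ (Cui et al., 2026; Zhou, 2026), and then to almost linear in $1/\epsilon$ (Li et al., 2026). These are volume bounds. Our lower bound shows that the factor $1/\sqrt\alpha$ cannot be removed when nodes are counted instead.

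**Subsampling.** Our estimator combines two known devices: walks started from the push residual (Wang et al., 2017; see also Lofgren et al., 2015) and counting every visit of a walk (Avrachenkov et al., 2007). Its degree-free analysis is new. Cui et al. (2026) balance push against walks to settle the query complexity of a *single* entry. Their bound also has a term in $\alpha^{-1/2}$, but it depends on the target's degree and equals the Monte Carlo bound for the worst degree. Weare & Webber (2023) bound the error of a sparsified iteration by the tail of the solution, but read whole matrix columns. Lee (2014) sparsifies in time sublinear in the number of edges, but visits every node.

## 2 Using graphs locally

**Notation.** The graph has adjacency matrix $A$, degrees $d_v$, degree matrix $D$ and Laplacian $L=D-A$. Isolated nodes are left out of all matrices. The neighbors of $v$ are $\mathcal N(v)$. For a node set $S$, let $\partial S$ be the edges leaving it, $\mathrm{vol}(S)=\sum_{v\in S}d_v$, and $\Phi(S)=|\partial S|/\mathrm{vol}(S)$. This is the usual conductance when $S$ has at most half the total volume. For a vector $x$, write $x(S)=\sum_{v\in S}x_v$.

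A *query* returns the degree or the $i$th neighbor of any node. Naming a node in the output also counts as a query.

### 2.1 Approximate personalized PageRank

Fix $0<\alpha\le1/2$ and put $\beta=1-\alpha$. At each step, a *walk* stops with probability $\alpha$ and otherwise moves to a uniform neighbor. The vector $\pi$ is the law of the stopping node of a walk from the seed $s$. (The lazy convention of Huang et al. changes $\alpha$ by a factor of at most 2.) Set

$$Q=D-\beta A=\alpha D+\beta L,\qquad \Gamma=Q^{-1}.$$

A walk from $u$ makes $d_v\Gamma_{uv}$ visits to $v$ in expectation, counting its start. Therefore

$$\pi=\alpha D\Gamma e_s,\qquad \alpha\sum_u d_u\Gamma_{uv}=1,\qquad 0\le\Gamma_{uv}\le\Gamma_{vv}\le\frac1{\alpha d_v}.\tag{1}$$

**Lemma 2.1** (Push; Andersen et al., 2006; Cui et al., 2026). *For $M\ge1$, one can use $O(M)$ queries to compute $p,r\ge0$ with*

$$\pi=p+\alpha D\Gamma r,\qquad r_v\le d_v/M\ \text{ for all }v,\qquad \|r\|_1\le1,\qquad \mathrm{vol}(\mathrm{supp}\,p)\le2M.$$

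To see this, start with $p=0$ and $r=e_s$. While some $r_v>d_v/M$, remove $\Delta=r_v-d_v/(2M)$ from $r_v$, add $\alpha\Delta$ to $p_v$, and spread $\beta\Delta$ evenly over the neighbors' residuals. Each push lowers $\|r\|_1$ by $\alpha\Delta$. Every pushed node keeps residual at least $d_v/(2M)$, so the pushed nodes have volume at most $2M$.

Our query bounds need nothing more. Our time bounds use two further results:

- A pair $p,r\ge0$ with $\pi=p+\alpha D\Gamma r$ and $r_v\le d_v/M$ can be computed in expected time $M^{1+o(1)}$, up to factors polylogarithmic in $1/\alpha$ (Li et al., 2026; see also Cui et al., 2026, Section 1.2).
- A minimum cut between two terminals, in a network with $m$ arcs and integer capacities at most $W$, can be found deterministically in time $m^{1+o(1)}\,\mathrm{polylog}\,W$ (van den Brand et al., 2023).

## 3 Influencers and resistive distance

A node is expensive for push when $d_v$ is large. It is expensive for sampling when its return count $d_v\Gamma_{vv}$ is large, because its visits then arrive in bursts. In a simple graph, few nodes of a small set can be expensive in both ways, unless most of their edges leave the set.

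**Lemma 3.1** (Return counts). *Let $|S|\le k$. For $v\in S$, put $n_v=|\mathcal N(v)\cap S|$ and $h_v=\sum_{w\in\mathcal N(v)\cap S}1/d_w$. Then $\sum_{v\in S}h_v\le k$, and whenever $n_v>0$,*

$$\Gamma_{vv}\le\frac1{\beta n_v}+\frac{h_v}{\alpha n_v^2}.$$

The entry $\Gamma_{vv}$ is the resistive distance from $v$ to ground in the network described by $Q$. A cluster may contain nodes for which this distance is so large that a small number of walks will miss them. The next lemma shows that such nodes can be cut off cheaply.

**Lemma 3.2** (Trimming). *Let $|S|\le k$, $V=\mathrm{vol}(S)$ and $\Phi(S)\le\psi\le1/8$. There is $S'\subseteq S$ with $\mathrm{vol}(S')\ge V/2$, $|\partial S'|\le2\psi V$, and*

$$\Gamma_{vv}\le\frac{130k}{\psi V}+\frac{128k^2}{\alpha V^2}\qquad\text{for all }v\in S'.$$

## 4 APPR with a subsampled residual

We give push and sampling the same query budget.

> **Algorithm 1.** PushWalk$(s,\alpha,M)$
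>
> 1. Compute $p,r$ as in Lemma 2.1.
> 2. Draw $N\sim\mathrm{Poisson}(\alpha M\|r\|_1)$. Run $N$ independent walks, each started from the distribution $r/\|r\|_1$.
> 3. Return $\hat\pi$, where $\hat\pi_v=p_v+\frac1M(\text{total number of visits to }v)$.

The algorithm makes $O(M)$ queries in expectation. For $M\ge1/\sqrt\alpha$ it can be implemented in expected time $M^{1+o(1)}$.

### 4.1 Analysis

The proofs appear in Appendices A to D.

**Lemma 4.1.** *The estimator is unbiased, and $\sigma_v^2=\mathrm{Var}(\hat\pi_v)$ satisfies*

$$\sigma_v^2\le\frac{2d_v\Gamma_{vv}}M\min\Big\{\pi_v,\frac{d_v}M\Big\},\qquad \Pr(\hat\pi_v\le\pi_v-t)\le e^{-t^2/(2\sigma_v^2)}\quad(t>0).$$

Push leaves an error proportional to $d_v$. When $n_v$ is comparable to $d_v$, Lemma 3.1 makes the $\alpha$-dependent part of the return count proportional to $1/d_v$. The degree therefore cancels in the variance.

Let $H_\epsilon=\{v:\pi_v>\epsilon d_v\}$. APPR at tolerance $\epsilon$ pushes from every node of $H_\epsilon$, and so makes at least $\mathrm{vol}(H_\epsilon)$ queries.

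**Theorem 4.2** (Degree-free APPR). *For every $\epsilon>0$ and $k\ge|H_\epsilon|$,*

$$\mathbb E\sum_{v\in H_{2\epsilon}}|\hat\pi_v-\pi_v|\le\sum_{v\in H_{2\epsilon}}\sigma_v\le7\sqrt{\frac kM}+\frac{3k}{M\sqrt\alpha}.$$

The algorithm needs to know neither $\epsilon$ nor $k$. Repetition also controls the nodes below the threshold.

**Corollary 4.2.1.** *Let $0<\delta<1$ and $J=\lceil\log_2(4/\delta)\rceil$. Let $y$ be the entrywise minimum of $J$ independent runs with a suitable $M=O\big(J(k/\delta^2+k/(\delta\sqrt\alpha))\big)$. Then*

$$\mathbb E\sum_v\big(|y_v-\pi_v|-2\epsilon d_v\big)_+\le\delta.$$

Next, let $\mathrm{tail}_k(\pi)$ be the mass outside the $k$ largest entries of $\pi$. This is the smallest $\ell_1$ error of any $k$-sparse vector.

**Theorem 4.3** (Sparse approximation). *For $k\ge1$ and $\eta,\delta\in(0,1)$, one can compute a $k$-sparse vector $x$ with*

$$\mathbb E\|x-\pi\|_1\le(2+\eta)\,\mathrm{tail}_k(\pi)+\delta$$

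*using $O\big(\eta^{-3}(k/\delta^2+k/(\delta\sqrt\alpha))\big)$ expected queries. With $O(\eta^{-2}k/(\alpha\delta^2))$ expected queries, the factor $2+\eta$ improves to $1+\eta$.*

**Theorem 4.4** (Lower bounds). *Suppose a randomized algorithm returns a vector $x$, of any sparsity, with $\mathbb E\|x-\pi\|_1\le C\,\mathrm{tail}_k(\pi)+\delta$ on every simple graph.*

1. *If $\alpha\le1/8$, $\delta\le10^{-4}$ and $k\ge1/(\delta\sqrt\alpha)$, it needs $\Omega(k/(\delta\sqrt\alpha))$ expected queries. This holds for every $C$, even when $\pi$ is promised to be $k$-sparse.*
2. *If $C=2-\eta$ with $0<\eta<1$, $\delta\le\eta/8$ and $\alpha\le\eta/32$, it needs $\Omega(\eta^2k/\alpha)$ expected queries.*

Taking $\epsilon$ small shows that part 1 also applies to the task in Theorem 4.2. For fixed small $\delta$ and large $k$, the complexity is thus $\Theta(k/\sqrt\alpha)$ when $C>2$, and $\Theta(k/\alpha)$ when $1<C<2$.

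## 5 Applications

### 5.1 Node labeling

A PageRank vote at $s$ has the form $\pi^T\tilde y$, where $\tilde y\in[-1,1]^n$ holds the revealed labels. The vector $x$ of Theorem 4.3 satisfies $|x^T\tilde y-\pi^T\tilde y|\le\|x-\pi\|_1$ for all $\tilde y$ simultaneously. It is therefore a $k$-entry embedding of $s$ that answers every later vote in $O(k)$ time, even when the labels are chosen adaptively.

### 5.2 Local clustering

Sweeping the estimate $\hat\pi$ does not suffice. Its noise can inflate the conductance of level sets, and evaluating a sweep reads the whole volume. We use $\hat\pi$ only to choose candidate nodes, and then solve a cut problem on sampled edges. A penalty per node keeps the cut from overfitting the sample.

For $k\ge2$ and $0<\phi\le1/2$, set

$$\ell=\lceil\log_2(8k^2)\rceil,\quad \alpha=C_0\phi\ell,\quad \psi=\sqrt{32\alpha\ell},\quad M=\lceil C_1\ell^2k/\psi\rceil,\quad \Lambda=\lceil\ln(10^5\ell M)\rceil.$$

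Here $C_0=128000$ and $C_1$ is a sufficiently large constant. Let $\gamma$ be the power of two in $[1000\psi,2000\psi)$.

> **Algorithm 2.** SampledCut$(s,k,\phi)$
>
> 1. If $\psi>1/8$, return $\{s\}$. Otherwise, if $\phi<1/(2k^2)$, return the component of $s$, abandoning the search if it exceeds $k$ nodes.
> 2. Compute $\hat\pi=$ PushWalk$(s,\alpha,M)$.
> 3. For $\theta=2^{-1},\dots,2^{-2\ell}$:
>    - Put $U=\{v:\hat\pi_v\ge\theta d_v/2\}$, $q=\min\{1,M\theta\}$ and $\lambda=\Lambda/(M\theta)$.
>    - Sample each arc $(u,v)$, with $u\in U$ and $v\in\mathcal N(u)$, independently with probability $q$. Let $\hat c(T)$ be $1/q$ times the number of sampled arcs leaving $T$.
>    - Minimize $\Psi(T)=\hat c(T)+\lambda|T|-\gamma\,\mathrm{vol}(T)$ over $T\subseteq U$.
>    - If the minimum is at most $-\gamma/(32\theta\ell)$, return the minimizer.

**Theorem 5.1** (Degree-free clustering). *Algorithm 2 makes $O(k\log k/\sqrt\phi)$ expected queries on every input. It can be implemented in expected time $(k/\sqrt\phi)^{1+o(1)}$.*

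*Let $|S|\le k$ and $\Phi(S)\le\phi$. For seeds forming at least half the volume of $S$, with probability at least $0.9$ the algorithm returns a set $T$ with*

$$\Phi(T)=O(\sqrt\phi\log k),\qquad \mathrm{vol}(T\cap S)\ge0.9\,\mathrm{vol}(T),\qquad |T|=O(k\log k).$$

**Theorem 5.2** (Lower bound). *Let $\chi\le1/200$ and $k\ge1/\chi$. Suppose that, for the same fraction of seeds and with the same probability, an algorithm returns a set of conductance at most $\chi$. Then it needs $\Omega(k/\chi)$ expected queries on some input, even if $\Phi(S)=0$.*

Taking $\chi=\Theta(\sqrt\phi\log k)$ shows that Theorem 5.1 is optimal up to $O(\log^2k)$ in this range.

## 6 Discussion

Subsampling removes degrees from the cost of local PageRank and clustering. At constant accuracy, the price is $1/\sqrt\alpha$ or $1/\sqrt\phi$ queries per output node.

**The role of unweighted edges.** A walk can be trapped in a simple graph only by a set with many nodes. With weights, two nodes suffice. Replacing each set of pendant leaves in the proof of Theorem 4.4(2) by one very heavy edge restores the $\Omega(k/\alpha)$ bound for every constant approximation factor.

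**What remains open.** We do not know the optimal dependence on $\delta$ when $\delta<\sqrt\alpha$, or the exact logarithmic factor for clustering. The time bounds rely on the almost-linear routines cited in Section 2.1. We have not optimized constants or run experiments.

## Appendix A. Proofs from Section 3

**Proof of Lemma 3.1.** Each $w\in S$ contributes $1/d_w$ to at most $d_w$ of the numbers $h_v$, so their sum is at most $k$.

For any vector $f$, with sums over $w\in\mathcal N(v)\cap S$,

$$f_v=\frac1{n_v}\sum_w(f_v-f_w)+\frac1{n_v}\sum_wf_w.$$

By Cauchy–Schwarz,

$$f_v^2\le\Big(\frac1{\beta n_v}+\frac{h_v}{\alpha n_v^2}\Big)\Big(\beta\sum_w(f_v-f_w)^2+\alpha\sum_wd_wf_w^2\Big).$$

The last factor is at most $f^TQf$. Take $f=\Gamma e_v$, for which $f_v=f^TQf=\Gamma_{vv}$. ∎

**Proof of Lemma 3.2.** The nodes of $S$ with $n_v<d_v/2$ have volume at most $2|\partial S|\le V/4$. Summing over the other nodes, Lemma 3.1 gives

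$$\sum_vd_v\sqrt{\Gamma_{vv}}\le\sum_v\Big(2\sqrt{d_v}+2\sqrt{h_v/\alpha}\Big)\le2\sqrt{kV}+\frac{2k}{\sqrt\alpha}.$$

Put $g=128\big(k/V+k^2/(\alpha V^2)\big)$. By Markov's inequality, those among them with $\Gamma_{vv}>g$ have volume at most $V/4$. Hence $\{v\in S:\Gamma_{vv}\le g\}$ has volume at least $V/2$.

Let $R_{uv}=\Gamma_{uu}+\Gamma_{vv}-2\Gamma_{uv}$. By (1) and symmetry, $|\Gamma_{uu}-\Gamma_{vv}|\le R_{uv}$. Let $L_S$ be the Laplacian of the set $E(S)$ of edges inside $S$. Since $\beta L_S\preceq Q$, we obtain a form of Foster's theorem:

$$\beta\sum_{uv\in E(S)}R_{uv}=\mathrm{tr}\big(\Gamma^{1/2}\beta L_S\Gamma^{1/2}\big)\le\mathrm{rank}(L_S)\le k.$$

Thus $\sum_{uv\in E(S)}|\Gamma_{uu}-\Gamma_{vv}|\le2k$.

Choose $t$ uniformly in $[g,\,g+2k/(\psi V)]$ and let $S'=\{v\in S:\Gamma_{vv}\le t\}$. In expectation this cuts at most $\psi V$ edges of $E(S)$. Some $t$ therefore gives $|\partial S'|\le|\partial S|+\psi V\le2\psi V$. The other two claims hold for every $t$ in the interval. ∎

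## Appendix B. Upper bounds from Section 4

**Proof of Lemma 4.1.** Put $\rho=\alpha D\Gamma r=\pi-p$. Then $\rho_v\le\pi_v$. Also $\rho_v\le d_v/M$, by (1) and $r_u\le d_u/M$.

Let $Z$ count the visits of one walk to $v$, and put $\mu=\alpha M\|r\|_1$. Then $\mu\,\mathbb EZ=M\rho_v$, which proves unbiasedness. Applying the Markov property at each visit gives $\mathbb EZ^2\le2d_v\Gamma_{vv}\,\mathbb EZ$. The total count is compound Poisson, so

$$\sigma_v^2=\frac{\mu\,\mathbb EZ^2}{M^2}\le\frac{2d_v\Gamma_{vv}\rho_v}M.$$

For $a\ge0$, the inequality $e^{-z}-1+z\le z^2/2$ on $z\ge0$ gives

$$\ln\mathbb Ee^{-a(\hat\pi_v-\pi_v)}=\mu\,\mathbb E\big[e^{-aZ/M}-1+aZ/M\big]\le a^2\sigma_v^2/2.$$

Chernoff's method gives the lower tail. ∎

**A common estimate.** Fix $S$ with $|S|\le k$. Call $v\in S$ *$\nu$-interior* if $n_v\ge\nu d_v$. For such a node, Lemma 3.1 gives

$$d_v\Gamma_{vv}\le\frac2\nu+\frac{h_v}{\alpha\nu^2d_v}.$$

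In Lemma 4.1, pair the first term with $\pi_v$ and the second with $d_v/M$. This yields

$$\sigma_v^2\le\frac{4\pi_v}{\nu M}+\frac{2h_v}{\alpha\nu^2M^2}.$$

Since $\sum_{v\in S}\sqrt{\pi_v}\le\sqrt k$ and $\sum_{v\in S}\sqrt{h_v}\le k$,

$$\sum_{v\ \nu\text{-interior}}\sigma_v\le2\sqrt{\frac k{\nu M}}+\frac{\sqrt2\,k}{\nu M\sqrt\alpha}.\tag{2}$$

For an arbitrary $B\subseteq S$, the bound $d_v\Gamma_{vv}\le1/\alpha$ gives

$$\sum_{v\in B}\sigma_v\le\sqrt{\frac{2k\,\pi(B)}{\alpha M}}.\tag{3}$$

**Proof of Theorem 4.2.** Take $S=H_\epsilon$ and $u=D^{-1}\pi$. Summing the equation $Qu=\alpha e_s$ over $S$ gives

$$\beta\sum_{v\in S}\ \sum_{w\in\mathcal N(v)\setminus S}(u_v-u_w)\le\alpha,$$

and every term is nonnegative.

Let $B$ consist of the nodes of $H_{2\epsilon}$ that are not $\frac12$-interior in $S$. Each $v\in B$ has at least $d_v/2$ neighbors $w\notin S$, and these have $u_w\le\epsilon\le u_v/2$. So $v$ contributes at least $\pi_v/4$ to the double sum. It follows that $\pi(B)\le8\alpha$.

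By (3), the nodes of $B$ contribute at most $4\sqrt{k/M}$ to $\sum\sigma_v$. Apply (2) with $\nu=1/2$ to the remaining nodes. ∎

**Minima of independent runs.** Let $y$ be the entrywise minimum of $J$ runs. Then

$$\mathbb E|y_v-\pi_v|\le\sqrt J\,\sigma_v,\qquad \Pr(y_v>t\pi_v)\le t^{-J}.\tag{4}$$

The first bound holds because $(y_v-\pi_v)^2$ is at most the sum of the $J$ squared errors. The second follows from Markov's inequality and independence.

**Proof of Corollary 4.2.1.** By (4) and Theorem 4.2, the nodes of $H_{2\epsilon}$ contribute at most $\delta/2$. Every other node satisfies $|y_v-\pi_v|\le2\epsilon d_v+(y_v-2\pi_v)_+$. By (4),

$$\mathbb E(y_v-2\pi_v)_+\le\pi_v\int_2^\infty t^{-J}dt\le\delta\pi_v/2.$$

Sum over $v$. ∎

**Proof of Theorem 4.3.** Put $\nu=\eta/6$ and $J=\lceil2/\nu\rceil+1$. Let $y$ be the minimum of $J$ runs. Output the restriction $x$ of $y$ to the set $T$ of its $k$ largest entries.

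For any set $P$ with $|P|\le k$, we have $y(P\setminus T)\le y(T\setminus P)$. On $P\setminus T$, use $\pi_v\le|y_v-\pi_v|+y_v$. On $T\setminus P$, use $|y_v-\pi_v|+y_v=\pi_v+2(y_v-\pi_v)_+$. Together these give

$$\|x-\pi\|_1\le\sum_{v\in P}|y_v-\pi_v|+\sum_{v\notin P}\big(\pi_v+2(y_v-\pi_v)_+\big).$$

By (4), $\mathbb E(y_v-\pi_v)_+\le\pi_v/(J-1)\le\nu\pi_v/2$. Hence

$$\mathbb E\|x-\pi\|_1\le\sqrt J\sum_{v\in P}\sigma_v+(1+\nu)\,\pi(P^c).\tag{5}$$

Let $S$ hold the $k$ largest entries of $\pi$. Taking $P=S$ and using (3) proves the second claim, with $M=O(Jk/(\alpha\delta^2))$. It also proves the first claim when $\alpha>\nu$.

Suppose now that $\alpha\le\nu$, and let $P$ be the $\nu$-interior nodes of $S$. Summing $\pi_w\ge\beta\sum_{v\in\mathcal N(w)}\pi_v/d_v$ over $w\notin S$ gives

$$\mathrm{tail}_k(\pi)\ge(1-\nu)^2\,\pi(S\setminus P).$$

Since $\nu\le1/6$, the last term of (5) is at most

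$$(1+\nu)(2+3\nu)\,\mathrm{tail}_k(\pi)\le(2+\eta)\,\mathrm{tail}_k(\pi).$$

By (2), the first term of (5) is at most $\delta$ for a suitable $M=O\big(\eta^{-2}(k/\delta^2+k/(\delta\sqrt\alpha))\big)$. The total cost is $O(JM)$. ∎

## Appendix C. Clustering results (Section 5)

Because the graph is simple, $\mathrm{vol}(S)\le k^2+\phi\,\mathrm{vol}(S)$. Hence $\mathrm{vol}(S)\le2k^2$.

**Lemma C.1.** *Suppose a walk from $s\in S$ leaves $S$ with probability at most $1/2$. Then there are $\theta\in\{2^{-1},\dots,2^{-2\ell}\}$ and $S_1\subseteq S\cap H_\theta$ with $\mathrm{vol}(S_1)\ge1/(8\theta\ell)$ and $\Phi(S_1)\le\psi$.*

**Proof.** Let $d_vz_v$ be the probability that the walk stops at $v$ without having left $S$. Then $z$ vanishes outside $S$, $z_v\le\pi_v/d_v\le1$, and $Qz=\alpha e_s$ on $S$.

Put $Z_t=\{v:z_v>t\}$ and $w(t)=t\,\mathrm{vol}(Z_t)$. By assumption, $\int_0^1\mathrm{vol}(Z_t)\,dt\ge1/2$. The range $t\le2^{-\ell}$ contributes at most $1/4$. Each of the $\ell$ remaining dyadic intervals $[t,2t]$ contributes at most $w(t)$. So the maximum $w^*$ of $w$ over powers of two is at least $1/(4\ell)$.

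Let this maximum be attained at $2\theta$. Then $1/(8k^2\ell)\le2\theta\le1/2$, so $\theta$ lies in the stated range.

Let $f_v=\min\{(z_v-\theta)_+,\theta\}$. Summing over edges,

$$\beta\sum_{uv}(f_u-f_v)^2\le\beta f^TLz\le f^TQz=\alpha f_s\le\alpha\theta.$$

At most $\mathrm{vol}(Z_\theta)$ terms of this sum are nonzero. By Cauchy–Schwarz,

$$\int_\theta^{2\theta}|\partial Z_t|\,dt=\sum_{uv}|f_u-f_v|\le\sqrt{2\alpha w(\theta)}\le\sqrt{2\alpha w^*}.$$

Choose $t\in[\theta,2\theta]$ with $|\partial Z_t|\le\sqrt{2\alpha w^*}/\theta$, and put $S_1=Z_t$. Then $\mathrm{vol}(S_1)\ge w^*/(2\theta)\ge1/(8\theta\ell)$ and $\Phi(S_1)\le\sqrt{8\alpha/w^*}\le\psi$. ∎

**Proof of Theorem 5.1.** If $\psi>1/8$, then $\{s\}$ meets the claims. If $\phi<1/(2k^2)$, then $\partial S$ is empty, and the search costs $O(k^2)=O(k/\sqrt\phi)$. Assume neither case holds. Then $\Lambda=\Theta(\ell)$, and $\Lambda\le C_1\ell/8$ for large $C_1$.

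*Cost.* PushWalk makes $O(M)$ expected queries. Given $\hat\pi$, the expected number of sampled arcs over all thresholds is at most

$$M\sum_v\ \sum_{\theta\le2\hat\pi_v/d_v}\theta d_v\le4M\|\hat\pi\|_1.$$

Here $\mathbb E\|\hat\pi\|_1=1$ and $M=O(k\ell/\sqrt\phi)$, which proves the query bound.

The arcs are sampled by geometric skips along adjacency lists. Each $\Psi$ is a directed cut function plus a sum of node weights, so it is minimized by one minimum cut. Its capacities become integers after scaling by a factor polynomial in $k$. To bound the time, abort if the number of walk visits or sampled arcs exceeds a large constant times $M$. This adds at most $0.01$ to the failure probability, and the time bound follows from Section 2.1.

*Good seeds.* Start a walk from the degree distribution on $S$. Before it leaves $S$, its probability of being at $v$ is always at most $d_v/\mathrm{vol}(S)$. It therefore leaves with probability at most $\sum_{t\ge1}\beta^t\phi\le\phi/\alpha$. By Markov's inequality, seeds forming at least half the volume have escape probability at most $2\phi/\alpha=2/(C_0\ell)$. Fix such a seed. With probability at least $0.98$,

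$$\|\hat\pi\|_1\le100,\qquad \hat\pi(S^c)\le\frac1{640\ell}.\tag{6}$$

*Every accepted set is correct.* Condition on $\hat\pi$ satisfying (6). Each $U$ then has at most $2M+M\|\hat\pi\|_1\le102M$ nodes. We claim that, with probability at least $0.99$,

$$|\partial T|\le2\big(\hat c(T)+\lambda|T|\big)\quad\text{for all }\theta\text{ and all }T\subseteq U.\tag{7}$$

This is immediate when $q=1$. Otherwise $q\lambda=\Lambda$, and $X=q\hat c(T)$ is binomial with mean $q|\partial T|$. Thus $\mathbb Ee^{-X}\le e^{-q|\partial T|/2}$, and

$$\Pr\big(X<q|\partial T|/2-\Lambda|T|\big)\le e^{-\Lambda|T|}.$$

Summing over nonempty $T$ and all thresholds gives at most $2\ell\big(\exp(102Me^{-\Lambda})-1\big)<0.01$, as claimed.

Now let $T$ be accepted at any threshold $\theta$. The acceptance test gives

$$\mathrm{vol}(T)\ge\frac1{32\theta\ell},\qquad \hat c(T)+\lambda|T|\le\gamma\,\mathrm{vol}(T).$$

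By (7), $\Phi(T)\le2\gamma=O(\sqrt\phi\,\ell)$. Since $T\subseteq U$, (6) gives

$$\mathrm{vol}(T\setminus S)\le\frac{2\hat\pi(S^c)}\theta\le\frac{\mathrm{vol}(T)}{10},\qquad |T|\le\frac{\gamma\,\mathrm{vol}(U)}\lambda\le\frac{200\gamma M}\Lambda=O(k\ell).$$

*Some set is accepted.* Take $\theta$ and $S_1$ from Lemma C.1, and put $V=\mathrm{vol}(S_1)$. Apply Lemma 3.2 to $S_1$ to obtain $S_2$. For $v\in S_2$,

$$\tau_v:=\frac{d_v}{M\pi_v}\le\frac1{M\theta}\le\frac{8\ell V}M.$$

In the bound of Lemma 3.2, pair the first term with $\tau_v$ and the second with $\tau_v^2$. Lemma 4.1 then gives

$$\frac{\sigma_v^2}{\pi_v^2}\le2\Gamma_{vv}\min\{\tau_v,\tau_v^2\}=O\Big(\frac{\ell k}{\psi M}+\frac{\ell^2k^2}{\alpha M^2}\Big)=O\Big(\frac1{C_1\ell}\Big).$$

The volume has cancelled. For large $C_1$, the lower tail in Lemma 4.1 gives $\Pr(\hat\pi_v<\pi_v/2)\le1/(100k)$. So $S_2\subseteq U$ with probability at least $0.99$.

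Given this, Markov's inequality gives $\hat c(S_2)\le200\psi V$ with probability at least $0.99$. Also $\lambda|S_2|\le8\ell\Lambda kV/M\le\psi V$. Therefore

$$\Psi(S_2)\le201\psi V-\frac{\gamma V}2\le-\frac{\gamma V}4\le-\frac\gamma{32\theta\ell}.$$

The algorithm thus accepts at this threshold or an earlier one. The failure probabilities sum to less than $0.1$. ∎

## Appendix D. Lower bounds

All three bounds hide bits in edges, in the style of Eden & Rosenbaum (2018). Take a base graph containing $j$ disjoint blocks of $b$ edges. Give each of these edges $e$ a private *gadget* graph with a distinguished node $w_e$. In each block, independently choose one uniform *active* edge. Subdivide each active edge $e$ by $w_e$, and leave the other gadgets disconnected.

Keep the adjacency positions of base nodes fixed. Each query then concerns at most one edge $e$: either it reads a position of $e$, or it names a node in the gadget of $e$. An active edge is *found* if some query concerns it. The output cannot include any node from the gadget of an active edge that was not found.

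**Lemma D.1.** *An algorithm that finds an expected fraction $f$ of the active edges makes at least $fjb/2$ expected queries.*

**Proof.** Fix a block, the algorithm's coins and all other blocks. Let $t\le b$ be the number of distinct edges of this block that the algorithm would examine while finding them inactive. It finds the active edge with probability $t/b$. Its expected number of queries in the block is at least $\sum_{i=1}^t(1-(i-1)/b)\ge t/2$. Average and sum over blocks. ∎

**Proof of Theorem 4.4(1).** Put

$$a=\Big\lceil\frac4{\sqrt\alpha}\Big\rceil,\qquad d=\Big\lfloor\frac1{2000\,\delta\sqrt\alpha}\Big\rfloor,\qquad j=\Big\lfloor\frac k{8a}\Big\rfloor.$$

Then $d\ge\max\{4,1/\sqrt\alpha\}$, $a\le5/\sqrt\alpha$ and $ja=\Omega(k)$.

The base graph is $K_{d,\,ja+1}$, with $m\le2dja$ edges. Its right side consists of the seed and $j$ groups of $a$ nodes. The edges at each group form a block, so $b=da$. Each gadget is a clique on $a+1$ nodes. The seed's component has at most $k$ nodes, so $\mathrm{tail}_k(\pi)=0$.

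We bound from below the mass of the gadget of a fixed active edge $e$. In the base graph, the positions $X_1,X_2,\dots$ of an unstopped walk are independent and uniform on alternating sides. For even $t\ge2$, step $t+1$ crosses $e$ with probability $1/m$.

Condition on this crossing. Step 1 is never active. Each of steps $2,\dots,t-1$ is active with probability $j/m\le\alpha/4$. Step $t$ is active with probability $1/d$, since the right endpoint of $e$ has no other active edge. So for $t+1\le1/\alpha$, this is the first active crossing with conditional probability at least $1/2$.

There are at least $1/(4\alpha)$ such values of $t$, and the walk survives $t+1$ steps with probability at least $1/4$. Once it enters the gadget, it exits before stopping with probability at most

$$\frac2{a+2}+\frac2{\alpha a^2}\le\frac12.$$

Indeed, at each later time it is at $w_e$, without having exited, with probability at most $1/a$. Every active gadget therefore has mass at least $1/(64\alpha m)$.

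If the algorithm finds an expected fraction $f$ of the active edges, its expected error is at least

$$\frac{(1-f)j}{64\alpha m}\ge\frac{1-f}{128\,\alpha da}\ge3(1-f)\delta.$$

Hence $f\ge2/3$. Lemma D.1 gives $\Omega(jad)=\Omega(k/(\delta\sqrt\alpha))$ queries. ∎

**Proof of Theorem 4.4(2).** The base graph is a star centered at the seed, with $j=k$ blocks of $b=\lfloor\eta/(32\alpha)\rfloor$ edges. Each gadget is a star with center $w_e$ and $N$ pendant leaves.

The walk stops before entering a gadget with probability at most $2\alpha b\le\eta/16$. As $N\to\infty$, the probability of leaving a gadget tends to zero, and the center's share of the gadget's mass tends to $1/(1+\beta)>1/2$. For large $N$, the active gadgets therefore have total mass $\mu\ge1-\eta/8$, and their $k$ centers hold at least $\mu/2$. So $\mathrm{tail}_k(\pi)\le1/2+\eta/16$.

The permitted error is then at most $1-\eta/4$. The active gadgets have equal masses, so the expected error is at least $\mu(1-f)\ge1-\eta/8-f$. Thus $f\ge\eta/8$, and Lemma D.1 gives $\Omega(\eta^2k/\alpha)$ queries. ∎

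**Proof of Theorem 5.2.** Put $d=\lfloor1/(14\chi)\rfloor$ and $j=\lfloor k/3\rfloor$. The base graph is $K_{d,j}$, with $m=dj$ edges. The edges at each right node form a block, and each gadget is a single node. Let $S$ be the component containing the base graph. Then $|S|\le k$ and $\Phi(S)=0$.

Suppose $\Phi(T)\le\chi$. Let $T_0$ be the base nodes in $T$, and let $T_1$ be the other base nodes. Every edge at a subdividing node of $T$ either ends in $T_0$ or leaves $T$. So $\mathrm{vol}(T)\le2\,\mathrm{vol}(T_0)+|\partial T|$, which gives $\mathrm{vol}(T)\le3\,\mathrm{vol}(T_0)$.

Each base edge between $T_0$ and $T_1$ yields an edge of $\partial T$. The normalized Laplacian of $K_{d,j}$ has spectral gap 1, so

$$\frac{\mathrm{vol}(T_0)\,\mathrm{vol}(T_1)}{2m}\le|\partial T|\le3\chi\,\mathrm{vol}(T_0).$$

Hence $\mathrm{vol}(T_1)\le6\chi m$.

A subdividing node outside $T$ either has a neighbor in $T_0$ or has both neighbors in $T_1$. There are at most $|\partial T|\le4\chi m$ of the first kind and at most $3\chi m$ of the second. Since $7\chi m\le j/2$, the set $T$ contains at least half of the subdividing nodes.

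Draw the seed from the degree distribution on the base nodes, which does not depend on the active edges. Base nodes hold more than $0.9$ of the volume of $S$, so the algorithm succeeds with probability at least $0.4\cdot0.9>1/3$. Therefore $f\ge1/6$, and Lemma D.1 gives $\Omega(jd)=\Omega(k/\chi)$ queries. ∎
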